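# The Complexity of Randomised Memoryless Strategies in Probabilistic ATL and ATL\*

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of model checking the probabilistic strategy logics PATL and PATL\* under imperfect information when the coalition plays memoryless strategies that may randomise. Models are given explicitly, and the opponents are unrestricted. For deterministic coalition strategies, Belardinelli, Jamroga, Mittelmann and Murano proved that the problem for PATL is $\Delta_2^{\mathrm P}$-complete. We show that with randomisation it is complete for $\mathrm P^{\exists\mathbb R}$, polynomial time with an oracle for the existential theory of the reals. For PATL\* it is $\mathrm P^{\mathrm{2NEXPTIME}}$-complete, and 2NEXPTIME-complete for a single outermost modality. The lower bounds for PATL\* hold even under perfect information, for a coalition whose whole strategy is the bias of one coin.

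## 1 Introduction

Agents in a multi-agent system often see only part of the state, and the effects of their actions may be random. The logics PATL and PATL\* (Chen and Lu 2007) describe the abilities of such agents by adding probability thresholds to ATL and ATL\* (Alur, Henzinger, and Kupferman 2002). With imperfect information and perfect recall, model checking is undecidable (Huang, Su, and Zhang 2012). This makes memoryless strategies a natural object of study.

Belardinelli et al. (2023) showed that model checking PATL is $\Delta_2^{\mathrm P}$-complete when the coalition's memoryless strategies are deterministic. They left probabilistic strategies open. The restriction matters, since an agent without memory can behave differently in two situations that look alike only by tossing a coin.

In this paper, we remove the restriction and classify both logics. Each entry below is a completeness result.

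| Memoryless coalition strategies | deterministic | probabilistic |
|---|---|---|
| PATL | $\Delta_2^{\mathrm P}$ (Belardinelli et al. 2023) | $\mathrm P^{\exists\mathbb R}$ (Theorem 1) |
| PATL\* | 2EXPTIME (Proposition 2, essentially known) | $\mathrm P^{\mathrm{2NEXPTIME}}$ (Theorem 2) |

The main contribution is the lower bound for PATL\*. A memoryless strategy has only polynomially many parameters, so one might expect the search for it to be absorbed by the doubly exponential cost of the temporal formula. We show that a single probability can store a certificate of doubly exponential length, and that a formula of polynomial size can make the opponent verify it.

**Related Work.** The closest work is the follow-up by Belardinelli et al. (2024), which proves PATL model checking decidable for probabilistic memoryless strategies. To our knowledge, its upper bounds are EXPTIME in general and PSPACE for the grand coalition, without matching lower bounds. Berthon et al. (2024; 2026) study natural strategies and bounded-memory strategies in perturbed models. Brice et al. (2026a; 2026b) consider perfectly informed teams that randomise independently. They place a reachability threshold problem in $\exists\mathbb R$ and prove the qualitative fragment of their logic $\Delta_2^{\mathrm P}$-complete.

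A memoryless strategy with unknown probabilities induces a parametric Markov decision process. Junges et al. (2021) show that reachability against all schedulers in such processes is $\exists\mathbb R$-complete, and is in NP for a fixed number of parameters. Our upper bounds adapt their arguments, and we use a variant of their translation of polynomials into Markov chains, which builds on Chonev (2019). Thus the single-modality case of Theorem 1 is essentially theirs, and what we add there is the classification of the full logic.

Other ingredients also have precedents. Our treatment of oracle queries follows Krentel (1988), and its encoding by nested modalities follows Laroussinie, Markey, and Schnoebelen (2001) and Jamroga and Dix (2006). Courcoubetis and Yannakakis (1995) check exponential-space computations by LTL formulas and random tests; we need a version that preserves exact values. Plaisted (1984) encoded satisfiability in one numerical variable, and Yarotsky (2017) exploited the relation between squaring and the tent map.

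## 2 Preliminaries

Let $\mathrm{Ag}$, $\mathrm{Ac}$ and $\mathrm{AP}$ be finite sets of agents, actions and atomic propositions.

**Concurrent Game Structures.** A stochastic concurrent game structure (CGS) is a tuple $\mathcal G=(St,\mathrm L,\delta,\ell,(\sim_a)_{a\in\mathrm{Ag}})$. Here $St$ is a finite set of states, and $\mathrm L(s,a)\neq\emptyset$ is the set of actions available to $a$ in $s$. For each available joint action $\mathbf c$, $\delta(s,\mathbf c)$ is a distribution on $St$. The labelling is $\ell:St\to2^{\mathrm{AP}}$. Each $\sim_a$ is an equivalence relation such that $s\sim_a s'$ implies $\mathrm L(s,a)=\mathrm L(s',a)$.

A CGS is *deterministic* if all $\delta(s,\mathbf c)$ are point distributions, and has *perfect information* if every $\sim_a$ is the identity. Our reductions use *turn-based* structures. In these, a state is either owned by one agent, who picks the successor, or is a *chance state*, whose successor is drawn uniformly from a list that may have repetitions.

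**Plays and Strategies.** A play is an infinite sequence of states that follows transitions of positive probability, and a history is a finite prefix of a play. A strategy maps histories to distributions on available actions. It is *deterministic* if it uses only point distributions. A strategy of $a$ is *uniform memoryless* if it depends only on the $\sim_a$-class of the last state.

**Markov Decision Processes.** An MDP is a one-agent CGS with perfect information. We call its strategies *policies* and write $P(q,\beta,q')$ for its transition probabilities. The next two facts are standard (Baier and Katoen 2008, Chapter 10).

*Fact 1.* The vector of maximal probabilities of reaching a set $Z$ is the least vector $v\ge0$ with
$$v_q=1\quad(q\in Z),\qquad v_q\ge\sum_{q'}P(q,\beta,q')\,v_{q'}\quad(q\notin Z,\ \beta\text{ available in }q).\tag{1}$$
One deterministic memoryless policy attains it from all states.

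*Fact 2.* An LTL formula $\psi$ can be translated into a deterministic Rabin automaton in doubly exponential time. The maximal probability of $\psi$ in an MDP is attained by a deterministic policy. It equals the maximal probability of reaching the union $Z$ of the accepting end components in the product of the MDP and the automaton. The set $Z$ depends only on which transitions have positive probability, and is computable in time polynomial in the product.

**Complexity Classes.** Reductions are polynomial-time many-one. We write 2NEXPTIME for nondeterministic time $2^{2^{\mathrm{poly}}}$, and $\mathrm P^{\mathcal K}$ for polynomial time with an oracle in $\mathcal K$. The class $\exists\mathbb R$ consists of the problems reducible to the existential theory of the reals. It contains NP and is contained in PSPACE (Canny 1988).

*Fact 3* (Renegar 1992). Consider $s\ge2$ polynomial equations and strict or weak inequalities in $k$ real variables, with degree at most $D$ and coefficients of at most $t$ bits. Their solvability is decidable in time $\mathrm{poly}(t)\,(sD)^{O(k)}$.

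*Fact 4* (Erickson, van der Hoog, and Miltzow 2020). A problem is in $\exists\mathbb R$ if it has a polynomial-time verifier on a real RAM. Such a verifier receives a witness of real numbers and uses exact arithmetic and comparisons.

*Fact 5* (Abrahamsen, Adamaszek, and Miltzow 2022). The following problem, ETR-INV, is $\exists\mathbb R$-complete: decide whether a set of equations of the forms $u=1$, $u+u'=u''$ and $uu'=1$ has a solution with all variables in $[\frac12,2]$.

## 3 Probabilistic ATL and ATL\*

We use the definitions of Belardinelli et al. (2023). The formulas of PATL\* are
$$\varphi::=\mathsf p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\langle\!\langle C\rangle\!\rangle^{\bowtie d}\varphi,$$
with $\mathsf p\in\mathrm{AP}$, $C\subseteq\mathrm{Ag}$, rational $d\in[0,1]$ and ${\bowtie}\in\{\le,<,>,\ge\}$. The operators $\mathbf F$ and $\mathbf G$ are the usual abbreviations. In PATL, modalities and temporal operators occur only in the combinations $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\mathbf X\varphi$ and $\langle\!\langle C\rangle\!\rangle^{\bowtie d}(\varphi\,\mathbf U\,\varphi)$.

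**Probability Space on Outcomes.** Given a state $s$ and a strategy for each agent, let the agents draw their actions independently at every step. This defines a probability measure $\mu_s^{\boldsymbol\sigma}$ on the plays from $s$.

**Semantics.** Formulas are evaluated on plays, with the LTL clauses for atoms, connectives and temporal operators. A play starting in $s$ satisfies $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\varphi$ iff there are uniform memoryless strategies $\boldsymbol\sigma_C$ for $C$ such that, for all strategies $\boldsymbol\sigma_{-C}$ of the other agents,
$$\mu_s^{(\boldsymbol\sigma_C,\boldsymbol\sigma_{-C})}(\{\pi:\pi\models\varphi\})\bowtie d.$$
The opponents may use the whole history. The subscript ir marks this semantics.

A *state formula* is a Boolean combination of atoms and formulas $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\varphi$. It is *simple* if it has the form $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ with no modality in $\psi$. *Model checking* asks whether a state formula holds in a state of a CGS. The sets Ag, Ac and AP belong to the input, $\delta$ is an explicit table, and all numbers are rationals in binary.

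## 4 Strategic Reasoning with a Biased Coin

A recruiter $a$ interviews two candidates in succession and cannot tell the interviews apart. Let $\mathsf{one}$ say that both interviews are over and exactly one candidate was hired. A deterministic memoryless strategy hires both or neither. Hiring each with probability $p$ achieves $\mathsf{one}$ with probability $2p(1-p)$. Hence $\langle\!\langle a\rangle\!\rangle^{\ge1/2}\mathbf F\,\mathsf{one}$ holds only if randomisation is allowed.

Now add an opponent who bets in advance either on "not both are hired" or on "not both are rejected". His better bet wins with probability $1-T(p)^2/4$, where
$$T(p)=2\min(p,1-p)$$
is the *tent map*. So one choice of the opponent turns a square of $p$ into a square of $T(p)$.

This step can be iterated. For $e\in\{0,1\}$ and $k\geq 0$, put $w_k(e)=-(T^k(p)-e)^2$. Then
$$w_{k+1}(0)=4\max\{w_k(0),w_k(1)\},\qquad w_{k+1}(1)=2w_k(0)+2w_k(1)+1.\tag{2}$$
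Indeed, for $y=T^k(p)$ we have $T(y)^2=4\min\{y^2,(1-y)^2\}$ and $(1-T(y))^2=(1-2y)^2=2y^2+2(1-y)^2-1$.

The right-hand sides of (2) use only maxima and positive combinations. Up to scaling, the opponent and chance can therefore compute them. Since $T^k(p)$ depends on remote digits of $p$, a game can inspect those digits while using only two tosses of the recruiter's coin.

## 5 Model Checking Complexity

Our main results are the following.

**Theorem 1.** *Model checking $\mathrm{PATL}_{\mathrm{ir}}$ with probabilistic strategies for the coalition is $\mathrm P^{\exists\mathbb R}$-complete. Hardness holds for structures with one agent.*

**Theorem 2.** *Model checking $\mathrm{PATL}^*_{\mathrm{ir}}$ with probabilistic strategies for the coalition is $\mathrm P^{\mathrm{2NEXPTIME}}$-complete. For simple formulas it is 2NEXPTIME-complete, and hardness holds on one fixed structure. Both lower bounds hold for turn-based two-agent structures with perfect information in which the coalition is one agent, who owns one state with two actions.*

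We prove the lower bounds first and then the upper bounds.

### 5.1 Oracle Queries

Let a language $A$ be decided in polynomial time with an oracle $\mathcal O$. We may assume that on input $x$, whatever answers it receives, the machine runs in polynomial time and asks exactly $n-1$ queries, where $n$ is polynomial in $|x|$.

Let $Y_x$ be the set of $y\in\{0,1\}^n$ such that, when the machine receives the answers $y_1,\dots,y_{n-1}$, it outputs $y_n$ and every query answered $1$ belongs to $\mathcal O$. Let $z\in Y_x$ consist of the correct answers and the resulting output. Thus $x\in A$ iff $z_n=1$. Put
$$J_k=\{k\}\cup\{j<k:z_j=1\}.$$

**Lemma 1.** *For $k\le n$, we have $z_k=1$ iff some $y\in Y_x$ has $y_j=1$ for all $j\in J_k$.*

*Proof.* If $z_k=1$, take $y=z$. Conversely, take such a $y$ and suppose $z_k=0$. Then $y$ and $z$ first differ at some $i\le k$. We have $i<n$, because the answers determine the output. The $i$-th query is the same in both runs, so $y_i=1$ would imply $z_i=1$. Hence $y_i=0$ and $z_i=1$. But then $i\in J_k$, a contradiction. ∎

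### 5.2 Lower Bound for PATL

Let $A\in\mathrm P^{\exists\mathbb R}$. By Fact 5, we may take $\mathcal O$ to be ETR-INV. We may also assume that each query is a subset of the list of all ETR-INV equations over $N$ variables, with $N$ polynomial in $|x|$. Write these equations as $e(u)=0$.

**A polynomial.** From $x$, compute a NAND circuit with inputs $y_1,\dots,y_n$ that simulates the machine on the answers $y_1,\dots,y_{n-1}$. It has a gate $g_0$ that is true iff the output is $y_n$. It also has gates $g_{t,e}$ that are true iff $y_t=1$ and equation $e$ occurs in query $t$.

Take a variable in $[0,1]$ for each input and each gate, and further variables $r_{t,i}\in[0,1]$ for $t<n$ and $i\le N$. Abbreviate $u_{t,i}=(1+3r_{t,i})/2$, and consider the equations
$$y_j(1-y_j)=0,\qquad g+g'g''-1=0\ \text{ for each gate }g=\mathrm{NAND}(g',g''),$$
$$g_0-1=0,\qquad 4\,g_{t,e}\cdot e(u_{t,1},\dots,u_{t,N})=0.$$
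Let $Q$ be the sum of the squares of their left-hand sides. Then $Q\ge0$, and the $y$-parts of the zeros of $Q$ in the unit cube form exactly $Y_x$.

Each equation has degree at most 3 and a bounded number of terms with bounded integer coefficients. So we can write $Q=\sum_{i=1}^S\varepsilon_iM_i$, where $S$ is polynomial in $|x|$, $\varepsilon_i=\pm1$, and $M_i$ is a possibly empty product of at most six variables.

**The structure.** There is one agent $a$. For each variable $\xi$, a *$\xi$-test* is a state in which $a$ chooses between actions 0 and 1. All $\xi$-tests form one observation class. The remaining states are chance states with singleton classes. A uniform memoryless strategy is thus a point of the unit cube, giving the probability of action 1 in each class.

There are absorbing states $\mathsf{win}$ and $\mathsf{lose}$. A state $\mathsf{poly}$ draws $i\le S$ uniformly and enters a chain of tests, one for each factor of $M_i$. At the first action 0, a fair coin decides between $\mathsf{win}$ and $\mathsf{lose}$. If all actions are 1, the chain ends in $\mathsf{win}$ when $\varepsilon_i=-1$ and in $\mathsf{lose}$ otherwise. From $\mathsf{poly}$, the probability of reaching $\mathsf{win}$ is
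$$\frac1S\sum_{i}\frac{1-\varepsilon_iM_i}2=\frac12-\frac Q{2S}.$$

For $k\le n$, state $s_k$ moves to $\mathsf{poly}$ with probability $\frac12$. For each $j\le k$, it moves to a fresh $y_j$-test with probability $\frac1{2k}$. In that test, action 1 leads to $\mathsf{win}$. Action 0 leads to $\mathsf{lose}$ if $j=k$, and to a state $t_j$ if $j<k$. The only successor of $t_j$ is $s_j$. The atom $\mathsf{ask}$ labels the states $t_j$, and the atom $\mathsf{win}$ labels $\mathsf{win}$.

**The formula.** Let $\Phi_0=\bot$ and
$$\Phi_i=\langle\!\langle a\rangle\!\rangle^{\ge3/4}\Big(\neg\mathsf{ask}\ \mathbf U\ \big(\mathsf{win}\vee(\mathsf{ask}\wedge\neg\langle\!\langle a\rangle\!\rangle^{\ge1}\mathbf X\,\Phi_{i-1})\big)\Big).$$
The size of $\Phi_n$ is linear in $n$. We show by induction on $i$ that, for $1\le k\le i$, $\Phi_i$ holds in $s_k$ iff $z_k=1$.

Consider a play from $s_k$ whose first $\mathsf{ask}$-state is $t_j$. Then $j\le i-1$, so by induction the play satisfies the until formula iff $z_j=0$. The probability of the until formula from $s_k$ is therefore
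$$\frac34-\frac Q{4S}-\frac1{2k}\sum_{j\in J_k}(1-y_j).$$
This is at least $\frac34$ iff $Q=0$ and $y_j=1$ for all $j\in J_k$. By Lemma 1, such a strategy exists iff $z_k=1$. Hence $\Phi_n$ holds in $s_n$ iff $x\in A$. ∎

### 5.3 Lower Bound for PATL\*

Let $Y_x\subseteq\{0,1\}^n$, with $n$ polynomial in $|x|$, be any family such that $\{(x,y):y\in Y_x\}$ is in 2NEXPTIME. The family of Section 5.1 has this property when $\mathcal O\in\mathrm{2NEXPTIME}$.

Consider a machine that guesses $y$ and verifies $y\in Y_x$. Apply the logarithmic-space Cook–Levin construction to it, with $x$ padded to doubly exponential length. We obtain a 3-CNF $\Theta_x$ over variables $\xi_1,\dots,\xi_N$, where $N=2^{2^{\mathrm{poly}(|x|)}}$, with two properties:

- its satisfying assignments, restricted to $\xi_1,\dots,\xi_n$, form $Y_x$;
- its clauses, with indices in binary, can be recognised from $x$ in exponential space.

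For $j\le n$, let $\Theta_{x,j}=\Theta_x\wedge(\xi_j\vee\xi_j\vee\xi_j)$. We write a clause as three pairs $(i_r,e_r)$, where $e_r$ is the value of $\xi_{i_r}$ that falsifies the $r$-th literal.

#### Step 1: Storing an assignment in one probability

Say that $p\in[0,1]$ *passes* a clause if
$$\sum_{r=1}^3\big(T^{4i_r}(p)-e_r\big)^2\ge\frac78.$$

**Lemma 2.** *(a) For every $p$ there is an assignment that satisfies all clauses passed by $p$. (b) For every assignment there is a $p$ that passes all clauses satisfied by the assignment.*

*Proof.* (a) Set $\xi_i=1$ iff $T^{4i}(p)\ge\frac12$. For a falsified clause, each summand is at most $\frac14$, so the sum is below $\frac78$.

(b) The map $T^4$ sends each of $I_0=[0,\frac1{16}]$ and $I_1=[\frac{15}{16},1]$ onto $[0,1]$. Choosing preimages backwards from $i=N$, we find $p$ with $T^{4i}(p)\in I_{\xi_i}$ for $1\le i\le N$. A true literal then contributes at least $(\frac{15}{16})^2>\frac78$. ∎

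#### Step 2: Reading the assignment

A *game machine* is a one-tape Turing machine whose every step may depend on two bits. First the opponent chooses a bit $\beta$, and then a fair bit $\rho$ is drawn. On every sequence of bits, the machine must halt with an output in $\Omega=\{0,1,\mathrm{up},\mathrm{nil}\}$.

Extend $w_k$ from Section 4 by $w_k(\mathrm{up})=1$ and $w_k(\mathrm{nil})=0$. The *value* of the machine at $p$ is the largest expectation of $w_0(\text{output})$ that the opponent can achieve. The machine has no access to $p$, but the opponent's choices may depend on it.

**Lemma 3.** *There is an exponential-space game machine whose value $V_j(p)$ on input $(x,j)$ satisfies $V_j(p)\le0$ iff $p$ passes every clause of $\Theta_{x,j}$.*

*Proof.* Put $K=4N$. To *abort* means to halt with output nil. The machine works as follows.

1. The opponent writes three pairs $(i_r,e_r)$, using a fixed number of bits. Abort unless they form a clause of $\Theta_{x,j}$.
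2. Draw $r\in\{1,2,3,4\}$ uniformly. If $r\le3$, set $(k,o)=(4i_r,e_r)$. If $r=4$, abort with probability $\frac18$, and otherwise set $(k,o)=(0,\mathrm{up})$.
3. Repeat $K-k$ times: abort with probability $\frac78$.
4. Repeat $k$ times, applying the one case that matches the current $o$:
   - $o=0$: abort with probability $\frac12$, and otherwise let the opponent choose the new $o\in\{0,1\}$;
   - $o=1$: set $o$ to $0$, $1$ or up with probabilities $\frac14,\frac14,\frac18$, and abort with probability $\frac38$;
   - $o=\mathrm{up}$: abort with probability $\frac78$.
5. Output $o$.

All counters have exponentially many bits, and each random choice needs at most three fair bits.

By (2) and induction on $k$, the value of stage 4 with $k$ iterations left and current symbol $o$ is $8^{-k}w_k(o)$. The value at the start of stage 3 is therefore $8^{-K}w_k(o)$. So choosing a clause in stage 1 has value
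$$\frac{8^{-K}}4\Big(\frac78-\sum_{r=1}^3\big(T^{4i_r}(p)-e_r\big)^2\Big),$$
which is at most 0 iff $p$ passes the clause. Every other choice has value 0. ∎

We next make all runs equally long. No run repeats a configuration, since otherwise some run would be infinite. So the running time is at most doubly exponential. Let the machine park its head on the first cell and idle when it has finished. On a second track, with a separate head, run a deterministic exponential-space counter that takes longer than every run and also parks on the first cell. When both heads are parked, write the output there as a fresh symbol. This does not change $V_j$.

Now encode heads and control states in the tape symbols. We obtain an alphabet $\Gamma\supseteq\Omega\cup\{\#,\square\}$ and a rule $f:\Gamma^3\times\{0,1\}^2\to\Gamma$, both independent of the input, with the following properties.

- Configurations are words $c(0)\cdots c(W-1)$ that begin and end with $\#$. Here $W=2^m$, and $m$ is polynomial in $|x|$.
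- The $(\beta,\rho)$-successor of $c$ has the symbol $f(c(i-1),c(i),c(i+1),\beta,\rho)$ at each interior position $i$. Moreover, $f(\gamma,\#,\gamma',\beta,\rho)=\#$ always.
- The initial configuration is $\#\,u_j\,\square\cdots\square\,\#$, where $u_j$ is computable from $(x,j)$ in polynomial time.
- There is a number $H=H(x,j)$ such that, in every run $c_0,c_1,\dots$, no configuration before $c_H$ contains a symbol of $\Omega$. The configuration $c_H$ contains exactly one, namely the output.

#### Step 3: Simulating the machine by a formula

The structure has agents $a$ and $b$ and perfect information. Each state is labelled by its own name. Indices range over $j\le n$, $\beta,\rho\in\{0,1\}$ and $o\in\Omega$.

| State | Owner | Successors |
|---|---|---|
| $\mathsf{in}_j$, $\mathsf{coin}_\rho$ | $b$ | all $\gamma\in\Gamma$ |
| $\gamma\in\Gamma$ | $b$ | $\mathsf{bit}_0,\mathsf{bit}_1$ |
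| $\mathsf{bit}_0,\mathsf{bit}_1$ | $b$ | $\mathsf{bit}_0,\mathsf{bit}_1,\mathsf{toss}$ |
| $\mathsf{toss}$ | chance | $\mathsf{mark},\mathsf{skip}$ |
| $\mathsf{mark},\mathsf{skip}$ | $b$ | all $\gamma\in\Gamma$, all $\mathsf{next}_\beta$, all $\mathsf{stop}_o$ |
| $\mathsf{next}_\beta$ | chance | $\mathsf{coin}_0,\mathsf{coin}_1$ |
| $\mathsf{stop}_o$ | chance | $\mathsf g_1,\mathsf g_2,\mathsf g_3,\mathsf g_4$ |
| $\mathsf g_1,\dots,\mathsf g_4,\mathsf{heads},\mathsf{tails}$ | chance | $\mathsf{flip}$ |
| $\mathsf{flip}$ | $a$ | $\mathsf{heads},\mathsf{tails}$ |

A memoryless strategy of $a$ is just the probability $p$ of $\mathsf{heads}$.

A *block* consists of a symbol, $m$ address bits, $\mathsf{toss}$, and then $\mathsf{mark}$ or $\mathsf{skip}$. Its length is $B=m+3$. A *round* consists of $W$ blocks with addresses $0,\dots,W-1$, and so spells a word of length $W$.

Let $\mathsf{sym}$ be the disjunction of all $\gamma\in\Gamma$. Define $\mathsf{in},\mathsf{coin},\mathsf{bit},\mathsf{next},\mathsf{stop}$ likewise as disjunctions over their indices. For $1\le i\le m$, put $\alpha_i=\mathbf X^i\mathsf{bit}_1$. Let $\mathsf{first}=\mathsf{sym}\wedge\bigwedge_i\neg\alpha_i$ and $\mathsf{last}=\mathsf{sym}\wedge\bigwedge_i\alpha_i$. Implication binds weakest, and $\oplus$ is exclusive or. The goal of $b$ is
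$$\chi=\mathrm{Shape}\wedge\mathrm{Init}\wedge\mathrm{Halt}\wedge\mathrm{Check}\wedge\mathrm{Pay}.$$

**Shape** requires finitely many rounds, separated by pairs $\mathsf{next}_\beta\,\mathsf{coin}_\rho$ and followed by a stop state. Each round begins and ends with $\#$:
$$\begin{aligned}
&\mathbf F\,\mathsf{stop}\ \wedge\ \mathbf G(\mathsf{in}\vee\mathsf{coin}\to\mathbf X\,\mathsf{first})\ \wedge\ \mathbf G(\mathsf{first}\vee\mathsf{last}\to\#)\\
&\wedge\ \mathbf G\big(\mathsf{sym}\to\mathbf X^{m+1}\mathsf{toss}\wedge\textstyle\bigwedge_i\mathbf X^i\mathsf{bit}\big)\ \wedge\ \mathbf G\big(\mathsf{last}\to\mathbf X^B(\mathsf{next}\vee\mathsf{stop})\big)\\
&\wedge\ \mathbf G\Big(\mathsf{sym}\wedge\neg\mathsf{last}\to\mathbf X^B\mathsf{sym}\wedge\textstyle\bigwedge_i\big(\mathbf X^B\alpha_i\leftrightarrow(\alpha_i\oplus\bigwedge_{k<i}\alpha_k)\big)\Big).
\end{aligned}$$

**Init** requires the first round to spell the initial configuration:
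$$\bigwedge_j\Big(\mathsf{in}_j\to\mathbf X^{1+(|u_j|+1)B}\big((\mathsf{sym}\to\square)\,\mathbf U\,\mathsf{last}\big)\wedge\bigwedge_{i=1}^{|u_j|}\mathbf X^{1+iB}u_j(i)\Big).$$

**Halt** says that a round with a mark or an output is the last one, and prescribes the stop state:
$$\mathbf G\big(\mathsf{mark}\to\mathbf G\neg\mathsf{next}\wedge\mathbf F\,\mathsf{stop}_{\mathrm{nil}}\big)\wedge\bigwedge_{o\in\Omega}\mathbf G(o\to\mathbf G\neg\mathsf{next})\wedge\Big(\mathbf G\neg\mathsf{mark}\to\bigvee_{o\in\Omega}(\mathbf Fo\wedge\mathbf F\,\mathsf{stop}_o)\Big).$$

**Check** tests the *last* marked block. Thus, when $b$ writes a symbol, he can never rule out that it will be tested. Define
$$\mathsf{test}=\mathsf{sym}\wedge\mathbf X^{B-1}(\mathsf{mark}\wedge\mathbf{XG}\neg\mathsf{mark}),$$
$$\mathsf{twin}=\mathsf{sym}\wedge\mathbf F\,\mathsf{next}\wedge\mathbf G(\mathsf{next}\to\mathbf{XG}\neg\mathsf{next})\wedge\mathbf F\,\mathsf{test}\wedge\bigwedge_i\big(\alpha_i\leftrightarrow\mathbf F(\mathsf{test}\wedge\alpha_i)\big).$$
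Check is the conjunction, over all $\gamma_1,\gamma_2,\gamma_3,\beta,\rho$, of
$$\mathbf G\Big(\gamma_1\wedge\mathbf X^B(\gamma_2\wedge\mathsf{twin}\wedge\mathbf F\,\mathsf{next}_\beta\wedge\mathbf F\,\mathsf{coin}_\rho)\wedge\mathbf X^{2B}\gamma_3\to\mathbf F\big(\mathsf{test}\wedge f(\gamma_1,\gamma_2,\gamma_3,\beta,\rho)\big)\Big).$$

To see what this means, assume Shape and Halt. If there is no mark or only one round, $\mathsf{twin}$ never holds and Check is true. Otherwise, $\mathsf{twin}$ holds exactly at the block of the penultimate round that has the address of the last marked block. If that address is $0$ or $W-1$, both blocks carry $\#$ and Check is true. For an interior address, Check holds iff the last marked block carries the symbol prescribed by $f$.

**Pay** is $\bigvee_o\mathbf F(\mathsf{stop}_o\wedge\mathrm{pay}_o)$, where
$$\begin{aligned}
\mathrm{pay}_{\mathrm{nil}}&=\mathbf X(\mathsf g_1\vee\mathsf g_2),&\mathrm{pay}_0&=\mathrm{pay}_{\mathrm{nil}}\wedge\neg(\mathbf X\mathsf g_1\wedge\mathbf X^3\mathsf{heads}\wedge\mathbf X^5\mathsf{heads}),\\
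\mathrm{pay}_{\mathrm{up}}&=\mathbf X\neg\mathsf g_4,&\mathrm{pay}_1&=\mathrm{pay}_{\mathrm{nil}}\wedge\neg(\mathbf X\mathsf g_1\wedge\mathbf X^3\mathsf{tails}\wedge\mathbf X^5\mathsf{tails}).
\end{aligned}$$
Given any history ending in $\mathsf{stop}_o$, the probability of Pay is
$$\tfrac12+\tfrac14w_0(o)\in[\tfrac14,\tfrac34].\tag{3}$$

The formula $\chi$ is computable from $x$ in polynomial time.

**Lemma 4.** *If $a$ plays $p$, the maximal probability of $\chi$ from $\mathsf{in}_j$ is $\frac12+\frac\eta4V_j(p)$, where $\eta=2^{-W(H+1)}$.*

*Proof.* Call a move of $b$ *honest* if it conforms to the following protocol. He writes rounds as Shape requires. The first spells the initial configuration, and a round after $\mathsf{next}_\beta\,\mathsf{coin}_\rho$ spells the $(\beta,\rho)$-successor of the preceding one. At the end of a round with a mark, he moves to $\mathsf{stop}_{\mathrm{nil}}$. At the end of an unmarked round, he moves to $\mathsf{stop}_o$ if it contains $o\in\Omega$, and otherwise to a state $\mathsf{next}_\beta$ of his choice.

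*Honest strategies.* Honest plays satisfy the first four conjuncts of $\chi$. Such a play completes $c_H$ without a mark iff the first $W(H+1)$ tosses give $\mathsf{skip}$. This event has probability $\eta$ and is independent of the bits $\rho$. Conditioned on it, the play follows a run of the machine under some strategy of the opponent, and every such strategy arises in this way. Outside this event, the play reaches $\mathsf{stop}_{\mathrm{nil}}$. By (3), the best honest strategy achieves exactly $\frac12+\frac\eta4V_j(p)$.

*Dishonest strategies.* By Fact 2, $b$ has an optimal deterministic strategy. Consider a history at which it makes its first dishonest move. We show that, conditioned on this history, any honest continuation does at least as well. No such history is a prefix of another, so switching at all of them yields an optimal honest strategy.

A wrong address bit, a wrong end marker, or a block or round of the wrong length falsifies Shape. A wrong symbol in the first round falsifies $\mathrm{Shape}\wedge\mathrm{Init}$. A wrong choice among the next and stop states at the end of a round falsifies Halt. In these cases $\chi$ has conditional probability 0.

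The remaining case is a wrong symbol at an interior address $i$ of a later round. Put $k=W-i$, and think of the next $k$ tosses as drawn in advance and hidden from $b$. If Shape holds, they are the remaining tosses of this round. There are three possibilities.

- With probability $2^{-k}$, the first gives $\mathsf{mark}$ and the others give $\mathsf{skip}$. If Shape and Halt hold, the wrong block is the last marked block, so Check fails. Hence $\chi$ is false.
- With probability $2^{-k}$, all give $\mathsf{skip}$. By (3), $\chi$ then has probability at most $\frac34$.
- Otherwise, $\chi$ requires $\mathsf{stop}_{\mathrm{nil}}$ because the round has a mark. So $\chi$ has probability at most $\frac12$.

The dishonest move thus achieves at most
$$\tfrac34\,2^{-k}+\tfrac12(1-2\cdot2^{-k})=\tfrac12-\tfrac14\,2^{-k}.$$
An honest continuation achieves at least $\frac14$ if all $k$ tosses give $\mathsf{skip}$, and exactly $\frac12$ otherwise. Its total is at least $\frac12-\frac14\,2^{-k}$, as required. ∎

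#### Step 4: The reductions

Lemmas 2, 3 and 4 give the following for every nonempty $J\subseteq\{1,\dots,n\}$.

> **(∗)** Some $p$ keeps the maximal probability of $\chi$ at most $\frac12$ from all $\mathsf{in}_j$ with $j\in J$ iff some $y\in Y_x$ has $y_j=1$ for all $j\in J$.

Indeed, by Lemmas 3 and 4, the left side says that some $p$ passes all clauses of $\Theta_x\wedge\bigwedge_{j\in J}\xi_j$. By Lemma 2, this holds iff that formula is satisfiable.

*Simple formulas.* Let $A$ be 2NEXPTIME-complete. Take $n=1$, with $Y_x=\{1\}$ if $x\in A$ and $Y_x=\emptyset$ otherwise. By (∗), $x\in A$ iff $\langle\!\langle a\rangle\!\rangle^{\le1/2}\chi$ holds in $\mathsf{in}_1$. The structure does not depend on $x$.

*Nested formulas.* Let $A\in\mathrm P^{\mathrm{2NEXPTIME}}$, and take $Y_x$ and $z$ from Section 5.1. Add states $s_1,\dots,s_n$ owned by $b$, where $s_k$ has successors $\mathsf{in}_k,s_1,\dots,s_{k-1}$. Let $\Psi_0=\bot$ and
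$$\Psi_i=\langle\!\langle a\rangle\!\rangle^{\le1/2}\Big(\mathbf X(\mathsf{in}\wedge\chi)\ \vee\ \mathbf X\big(\Psi_{i-1}\wedge\mathbf X(\mathsf{in}\wedge\chi)\big)\Big).$$
The size of $\Psi_n$ is $O(n|\chi|)$. We show by induction on $i$ that, for $1\le k\le i$, $\Psi_i$ holds in $s_k$ iff $z_k=1$.

To satisfy the path formula from $s_k$, agent $b$ must either move to $\mathsf{in}_k$, or move to some $s_j$ where $\Psi_{i-1}$ holds and then to $\mathsf{in}_j$. By induction, the entries available to him are the $\mathsf{in}_j$ with $j\in J_k$. From the chosen entry he must satisfy $\chi$. The claim follows from (∗) and Lemma 1. Hence $\Psi_n$ holds in $s_n$ iff $x\in A$. ∎

### 5.4 Upper Bounds

Consider first a simple formula $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$. By negating $\psi$, reversing the comparison and replacing $d$ with $1-d$ if necessary, we may assume ${\bowtie}\in\{\le,<\}$.

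A coalition strategy is a vector $\theta$ with one entry for each agent in $C$, observation class and available action. The number $k$ of entries is polynomial. Call $\theta$ *valid* if its entries form a distribution for each agent and class. A valid $\theta$ induces an MDP whose actions $\beta$ are the joint actions of the opponents:
$$P_\theta(s,\beta,s')=\sum_{\mathbf c_C}\delta\big(s,(\mathbf c_C,\beta)\big)(s')\prod_{a\in C}\theta_{a,[s]_a,\mathbf c_a}.$$

Every tuple of opponent strategies gives a policy of this MDP, and every deterministic policy comes from such a tuple. By Fact 2, the opponents can therefore attain the maximal probability of $\psi$ in the MDP, and cannot exceed it.

Form the product with the automaton for $\psi$. Write $P_\theta$ for its transitions too, $q_0$ for its initial state, and $Z$ for the target set from Fact 2. The set $Z$ depends only on the support of $\theta$. By Fact 1, the formula holds iff

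> **(∗∗)** there are a valid $\theta$ and a vector $v\ge0$ that satisfy (1) for $P_\theta$ and have $v_{q_0}\bowtie d$.

**PATL.** After the Boolean subformulas are replaced by atoms, the automaton has constant size. A real RAM that receives $\theta$ and $v$ can check validity, compute $Z$ and verify (∗∗) in polynomial time. By Fact 4, the problem is in $\exists\mathbb R$.

**PATL\*.** The product has a doubly exponential number $\nu$ of states, so we eliminate the variables $v_q$. Guess the support of $\theta$ and a deterministic memoryless policy $\tau$ of the product. These determine $Z$, as well as the set $R$ of states outside $Z$ from which $Z$ is reachable under $\tau$.

Let $\theta$ be valid with the guessed support. The probability of reaching $Z$ under $\tau$ is 1 on $Z$ and 0 outside $Z\cup R$. On $R$ it solves $(I-M(\theta))v=c(\theta)$, where $M(\theta)$ is the transition matrix restricted to $R$ and $c(\theta)$ lists the one-step probabilities of entering $Z$.

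Since $Z$ is reachable from every state of $R$, the spectral radius of $M(\theta)$ is below 1. So $\det(I-tM(\theta))$ has no zero for $t\in[0,1]$, and $D(\theta)=\det(I-M(\theta))$ is positive. By Cramer's rule, the reachability probabilities are $N_q(\theta)/D(\theta)$ for polynomials $N_q$, with $N_q=D$ on $Z$ and $N_q=0$ outside $Z\cup R$.

Accept iff some valid $\theta$ with the guessed support satisfies
$$N_{q_0}\bowtie d\,D\qquad\text{and}\qquad N_q\ge\sum_{q'}P_\theta(q,\beta,q')\,N_{q'}\quad\text{for all }q\notin Z\text{ and all available }\beta.$$
If the algorithm accepts, then $v_q=N_q/D$ witnesses (∗∗). Conversely, if (∗∗) holds for $\theta$, the algorithm accepts after guessing the support of $\theta$ and an optimal policy from Fact 1.

The polynomials have $k$ variables and degree at most $(|C|+1)(\nu+1)$. Their coefficients have bit length polynomial in $\nu$ and the input size. They can be computed by evaluating determinants on a grid of $((|C|+1)(\nu+1)+1)^k$ points and interpolating. As $k$ is polynomial, this takes doubly exponential time, and so does the final test by Fact 3. The problem is thus in 2NEXPTIME.

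**Nested modalities.** Evaluate an innermost modality in every state, replace it by a fresh atom, and repeat. This needs at most $|St|\cdot|\varphi|$ queries about simple formulas, each of polynomial length. We obtain $\mathrm P^{\exists\mathbb R}$ for PATL and $\mathrm P^{\mathrm{2NEXPTIME}}$ for PATL\*. This completes the proofs of Theorems 1 and 2. ∎

### 5.5 Deterministic Structures and Deterministic Strategies

Randomness in the transitions is not needed for the lower bounds.

**Proposition 1.** *With probabilistic strategies for the coalition, model checking on deterministic concurrent structures with two agents is still $\mathrm P^{\exists\mathbb R}$-complete for $\mathrm{PATL}_{\mathrm{ir}}$ and $\mathrm P^{\mathrm{2NEXPTIME}}$-complete for $\mathrm{PATL}^*_{\mathrm{ir}}$.*

*Proof.* Add an idle, perfectly informed agent $b$ to the structure of Section 5.2. In both reductions, the only coalition is $\{a\}$, and chance states have singleton observation classes. At a chance state with list $q_0,\dots,q_{k-1}$, let $a$ and $b$ simultaneously choose $i,i'\in\{0,\dots,k-1\}$, and move to $q_{(i+i')\bmod k}$. Either agent can restore the original distribution by choosing uniformly.

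Hence a successful strategy of $a$ in the old structure succeeds in the new one when extended by uniform choices. Conversely, a successful strategy in the new structure succeeds against all opponents who choose uniformly at these states, so its restriction succeeds in the old one. By induction on nesting, all state subformulas keep their truth values. ∎

For comparison, we record what known results give for deterministic strategies.

**Proposition 2.** *Model checking $\mathrm{PATL}^*_{\mathrm{ir}}$ with deterministic strategies for the coalition is 2EXPTIME-complete.*

*Proof.* On an MDP, $\langle\!\langle\emptyset\rangle\!\rangle^{\ge1}\psi$ says that the LTL formula $\psi$ holds almost surely under all policies. Deciding this is 2EXPTIME-hard (Courcoubetis and Yannakakis 1995). For the upper bound, enumerate the exponentially many coalition strategies, solve each induced MDP by Facts 1 and 2 and linear programming, and treat nesting as above. ∎

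In particular, the PSPACE bound for memoryless ATL\* does not carry over when the opponents have memory, although an untypeset passage in the arXiv source of Belardinelli et al. (2023) suggests that it does.

## 6 Discussion

We have classified model checking of PATL and PATL\* for memoryless coalitions that may randomise. By Theorem 1, the $\Delta_2^{\mathrm P}$ bound for deterministic strategies extends to probabilistic ones exactly if $\exists\mathbb R\subseteq\Delta_2^{\mathrm P}$. The theorem also gives a PSPACE algorithm for PATL with arbitrary coalitions. Recent preprints place $\exists\mathbb R$ in the counting hierarchy (Meiburg 2026; OpenAI 2026). Given that result, PATL model checking lies there too. For PATL\*, randomisation strictly increases the complexity unless $\mathrm{2EXPTIME}=\mathrm{2NEXPTIME}$.

The lower bounds concern exact thresholds. The probabilities in Lemma 4 differ from $\frac12$ by extremely small amounts, so the reduction says nothing about approximation. It also relies on the opponent's memory. We do not settle the approximate problem, or the variant of PATL\* in which the opponents are memoryless as well.
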